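\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Rone}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Facility Advantage for a Given Electorate in the One-Round Voronoi Game on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Facility Advantage for a Given Electorate}
\institute{}
\maketitle

\begin{abstract}
In the one-round Voronoi game on a line, player $\mathcal{P}$ opens $k$
facilities and must keep half of the voters against any $\ell$ facilities opened
afterwards by player $\mathcal{Q}$. Maharaj proved that $k=2\ell-1$ is enough for
every electorate and conjectured that $k=\ell+1$ is. We ask how many extra
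facilities $e_\ell=k-\ell$ a \emph{given} electorate demands, and find that this
number measures its smoothness.

First, let the voters have a positive $C^1$ density $f$ on a compact interval.
Then, for all large $\ell$, $e_\ell$ is a quarter of the total variation of
$\ln f$, rounded up, provided that this quarter is not an integer. We also
determine $e_\ell$ asymptotically, with high probability, for
$n\gg\ell\log^2\ell$ voters drawn independently from such a density. For the
uniform density it is $\lceil(1+o(1))\sqrt{8\ell^3/(\pi n)}\,\rceil$, so one extra
facility starts to suffice at $n\sim8\ell^3/\pi$. In particular the conjecture
fails for all large $\ell$.

Second, we prove converses for arbitrary atomless distributions. The sequence
$e_\ell$ is bounded if and only if the voters live on finitely many bounded
intervals, on each of which they have a density whose logarithm is of bounded
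variation. We also characterise $e_\ell=O(\ell^\alpha)$, for each $0\le\alpha<1$,
and $e_\ell=o(\ell)$, by the local distance of the distribution from a uniform one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a Voronoi game two competitors open facilities and every client goes to the
nearest one. Ahn et al.~\cite{ahn} let the players move alternately on a segment
or a circle. In the one-round game of Cheong et al.~\cite{cheong} each player
moves only once. For finitely many clients, or \emph{voters}, on a line, optimal
strategies were computed by Banik, Bhattacharya and Das~\cite{banik}, and in
polynomial time by de Berg, Kisfaludi-Bak and Mehr~\cite{deberg}.

We treat finite and continuous populations together. An \emph{electorate} is a
probability measure $\nu$ on $\Rone$ that is either atomless or the normalised
counting measure of a finite multiset. A set $P$ of $k$ points, chosen by player
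$\mathcal{P}$, \emph{wins against $\ell$ facilities} if
\[
  \nu\{v:\ \dist(v,Q)<\dist(v,P)\}\ \le\ \tfrac12
\]
for every set $Q$ of $\ell$ points that player $\mathcal{Q}$ may choose. Every
superset of a winning set wins. Let $k^\ast(\ell;\nu)$ be the least size of a
winning set, and call
\[
  e_\ell(\nu)\ :=\ k^\ast(\ell;\nu)-\ell
\]
the \emph{excess}. Maharaj~\cite{maharaj} introduced the \emph{facility advantage}
$k^\ast(\ell)$, the maximum of $k^\ast(\ell;\nu)$ over finite electorates. He
proved that $k^\ast(\ell)\le2\ell-1$, and that equally spaced voters need no extra
facility when $2\ell$ divides their number. He also found electorates that need
one for $2\le\ell\le6$, and conjectured that $k^\ast(\ell)=\ell+1$ for $\ell\ge2$.

These examples suggest a question other than the worst case. Which property of
an electorate does $\mathcal{P}$ pay for with extra facilities, and at what rate?

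\paragraph{Related work in competitive location.} The game is the
$(\ell|k)$-centroid problem on a path, whose best responses were described by
Spoerhase and Wirth~\cite{sw}. Guarantees for the first player that hold for all
electorates, in one or more dimensions, are studied
in~\cite{chawla,epsnets,wordragen}. For the uniform distribution on a segment,
$\ell$ evenly spread facilities keep half of the voters; see Ben-Porat and
Tennenholtz~\cite[Proposition~2]{bpt}. Non-uniform densities have been considered
in the simultaneous game with one facility per player. There
Fournier~\cite{fournier} shows that an arbitrarily small slope destroys exact
equilibria, because the two halves of a gap get different weights, and that
positive Lipschitz densities admit approximate equilibria when there are many
players. The same imbalance drives our results. We know of no earlier
determination of the excess for large $\ell$ for a non-uniform density or for
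random voters, and of no result deducing regularity of the voters from the outcome
of the game.

\subsection*{Our contribution}

\begin{enumerate}
\item \textbf{Smooth and random electorates (Section~\ref{sec:smooth}).}
  For a positive $C^1$ density $f$ on a compact interval, one formula gives the
  excess as $\ell\to\infty$, both for $f$ itself and for a sample of
  $n\gg\ell\log^2\ell$ voters (Theorem~\ref{thm:smooth}). Each factor $\exp(4)$ by
  which $f$ rises or falls costs one facility. Sampling from the uniform density
  costs about $\sqrt{8\ell^3/(\pi n)}$ facilities. Taking $n=\ell^2$ shows, as a
  by-product, that Maharaj's conjecture fails for all large $\ell$, even without
  multiplicities.

\item \textbf{The growth of the excess (Section~\ref{sec:general}).}
  For every atomless electorate we characterise $e_\ell=O(\ell^\alpha)$,
  $0\le\alpha<1$, and $e_\ell=o(\ell)$ in terms of a modulus of smoothness
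  (Theorem~\ref{thm:growth}). The difficulty is that $\mathcal{P}$ may align its
  facilities with the irregularities of the electorate. For particular $\ell$ this
  can succeed completely. A large-sieve inequality shows that it cannot succeed
  for all $\ell$.

\item \textbf{Bounded excess (Section~\ref{sec:bounded}).}
  An atomless electorate has bounded excess exactly when it lives on finitely many
  bounded intervals and has a log-density of bounded variation on each
  (Theorem~\ref{thm:bv}). The existence of a density is part of the conclusion.
\end{enumerate}

Table~\ref{tab:examples} lists some consequences. Throughout, $\mu$ is an atomless
electorate, $F$ is its distribution function, $|I|$ is the length of an interval,
and $\TV$ denotes total variation. An event holds \emph{with high probability}
(w.h.p.) if its probability tends to $1$ as $\ell\to\infty$.

\begin{table}[t]
\centering
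\caption{The excess as $\ell\to\infty$ (Corollaries~\ref{cor:smooth}
and~\ref{cor:examples}, Proposition~\ref{prop:normal}).}
\label{tab:examples}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{p{6.1cm}p{5.1cm}}
\toprule
electorate & $e_\ell$\\
\midrule
positive $C^1$ density $f$ on a compact interval, $\frac14\TV(\ln f)\notin\mathbb{Z}$
  & $\lceil\frac14\TV(\ln f)\rceil$\\
$n\gg\ell\log^2\ell$ uniform random voters
  & $\lceil(1+o(1))\sqrt{8\ell^3/(\pi n)}\,\rceil$ w.h.p.\\
normal distribution & $(\frac12+o(1))\ln\ell$\\
any distribution with a density & $o(\ell)$\\
Cantor distribution & $0$ for $\ell=2^j$, but not $o(\ell)$\\
\bottomrule
\end{tabular}
\end{table}

\section{The Structure of a Winning Strategy}
\label{sec:structure}

Fix an electorate $\nu$ and a strategy $P=\{p_1<\dots<p_k\}$. As
in~\cite{maharaj}, the components $G_0,\dots,G_k$ of $\Rone\setminus P$, from left
to right, are the \emph{gaps}, and the bounded ones are \emph{inner}. Put
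$w_i:=\nu(G_i)$. A \emph{window} of a bounded open interval $G$ is an open
subinterval of length $|G|/2$. Let
\[
  h(G):=\sup\{\nu(I):\ I\text{ a window of }G\},\qquad
  b(G):=h(G)-\tfrac12\nu(G).
\]
We call $b(G)$ the \emph{imbalance} of $G$. Windows at or near the two ends of $G$
show that $b(G)\ge0$. Also, $h$ is monotone under inclusion. The \emph{marginals}
$m_1,\dots,m_{2k}$ of $P$ are $w_0$, $w_k$ and the numbers $\frac12w_i\pm b(G_i)$
for $1\le i<k$. Their sum is $1-\nu(P)$.

\begin{lemma}[Gap decomposition~\cite{sw,maharaj}]
\label{lem:decomp}
The supremum of the weight that $\ell$ facilities can take from $P$ is the sum of
the $\ell$ largest marginals (of all of them if $\ell>2k$).
\end{lemma}

The cited proofs are for finite electorates and carry over to atomless ones. A
facility $q$ in an inner gap $(a,a')$ takes the window
$(\frac{a+q}2,\frac{q+a'}2)$. Two facilities approaching $a$ and $a'$ take the
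whole gap in the limit, and one does so in an unbounded gap. Since $b\ge0$, the
successive gains in each gap are non-increasing, so the greedy allocation is
optimal.

For atomless $\mu$ we get $0\le e_\ell(\mu)\le\ell-1$. Indeed, if $k<\ell$ then the
$\ell$ largest marginals sum to more than $\frac12$, whereas $2\ell$ gaps of equal
weight win.

Our results rest on a reformulation of Lemma~\ref{lem:decomp}: extra facilities
pay for the deviation of the marginals from a common value. For $t\ge0$ let
\begin{equation}
\label{eq:R}
\begin{split}
  R_t(P)&:=\frac12\sum_{j=1}^{2k}|m_j-t|\\
  &\phantom{:}=\frac{|w_0-t|+|w_k-t|}2
   +\sum_{i=1}^{k-1}\max\Bigl\{b(G_i),\,\Bigl|\frac{w_i}2-t\Bigr|\Bigr\}.
\end{split}
\end{equation}
The triangle inequality gives
\begin{equation}
\label{eq:kt}
  \bigl|\tfrac12(1-\nu(P))-kt\bigr|\ \le\ R_t(P).
\end{equation}

\begin{lemma}[Winning criterion]
\label{lem:win}
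Let $k\ge\ell$. Then $P$ wins against $\ell$ facilities iff
$R_t(P)\le(k-\ell)t+\frac12\nu(P)$ for some $t\ge0$. If $P$ wins, one can take
$t\le1/(2\ell)$.
\end{lemma}

\begin{proof}
We use the standard threshold formula for the sum $S$ of the $\ell$ largest of a
list of numbers (see~\cite{ot}; thresholds also underlie the algorithm
of~\cite{deberg}). For every $t\ge0$,
\[
  S\ \le\ \ell t+\sum_j\max\{m_j-t,0\}
   \ =\ \tfrac12(1-\nu(P))+(\ell-k)t+R_t(P).
\]
Equality holds when $t$ is the $\ell$th largest marginal, and then
$t\le S/\ell$. \qed
\end{proof}

The \emph{quantile strategy} of size $k$ puts $p_i$ at the first point where the
distribution function of $\nu$ reaches $(2i-1)/(2k)$. For an atomless electorate
it satisfies $R_{1/(2k)}(P)=\sum_ib(G_i)$. For $n\ge k$ distinct voters every $w_i$
is within $2/n$ of its value in the atomless case, so the same identity holds up
to $O(k/n)$.

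\section{Smooth and Random Electorates}
\label{sec:smooth}

In this section $\mu$ has a density $f$ that is positive and $C^1$ on a compact
interval $X$ and vanishes outside it. We consider two cases at once:
\begin{itemize}
\item $\nu=\mu$, and $\sigma:=0$;
\item $\nu$ consists of $n=n(\ell)$ independent samples from $\mu$, where
  $n/(\ell\log^2\ell)\to\infty$, and $\sigma:=\sqrt{\ell^3/n}$.
\end{itemize}
In the first case ``w.h.p.'' means ``for all large $\ell$'', and terms containing
$1/n$ are read as $0$. With $W$ a standard Brownian motion, define
\[
  \Psi(\sigma,c):=\Ex\max_{0\le s\le1}\bigl(2\sigma W_s+c(2s-1)\bigr),\qquad
  \Xi:=\int_X\Psi\Bigl(\sigma,\frac{f'(x)}{4f(x)^2}\Bigr)f(x)\,dx .
\]

\begin{theorem}
\label{thm:smooth}
In both cases, for every fixed $0<\eps<1$, w.h.p.
\[
  \lceil(1-\eps)\Xi\rceil\ \le\ e_\ell(\nu)\ \le\ \lceil(1+\eps)\Xi\rceil .
\]
\end{theorem}

Since $\Ex\max_{s\le1}W_s=\sqrt{2/\pi}$, we have
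$\Psi(\sigma,0)=\sqrt{8/\pi}\,\sigma$ and $|c|\le\Psi(\sigma,c)\le|c|+2\sigma$.
This gives the two extreme cases of the theorem.

\begin{corollary}
\label{cor:smooth}
\begin{enumerate}
\item[(a)] Suppose that $\frac14\TV(\ln f)=\frac14\int_X|f'|/f$ is not an integer.
  Then $e_\ell(\mu)=\lceil\frac14\TV(\ln f)\rceil$ for all large $\ell$. A sample
  with $n/\ell^3\to\infty$ has the same excess w.h.p.
\item[(b)] For a sample from a uniform distribution with
  $n/(\ell\log^2\ell)\to\infty$, Theorem~\ref{thm:smooth} holds with
  $\Xi=\sqrt{8\ell^3/(\pi n)}$. In particular, for fixed $\eps>0$, w.h.p.\
  $e_\ell=1$ if $n\ge(8/\pi+\eps)\ell^3$, and $e_\ell\ge2$ if
  $n\le(8/\pi-\eps)\ell^3$.
\end{enumerate}
\end{corollary}

Constants in $O(\cdot)$ depend only on $f$ in the rest of this section. Put
$\Lambda:=\sigma+\max_X|f'|$. If $\Lambda=0$, the quantile strategy of size $\ell$
wins and the theorem holds, so assume $\Lambda>0$. The function $\Psi$ is
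$1$-Lipschitz in $c$, so
$\Psi\ge\max\{|c|,\sigma-|c|\}\ge\frac13(\sigma+|c|)$. Together with
$\sigma/\ell=\sqrt{\ell/n}\to0$ this gives
\begin{equation}
\label{eq:scales}
  \Xi=\Theta(\Lambda),\qquad \Lambda=o(\ell),\qquad \ell^2/n=o(\Lambda).
\end{equation}

\subsection{The imbalance of one gap}

Give a point $x$ the \emph{coordinate} $y=\ell F(x)$. Let $c(y)$ be the value of
$f'/(4f^2)$ at the point of $X$ with coordinate $y$.

By the theorem of Koml\'os, Major and Tusn\'ady~\cite{kmt}, the empirical
distribution function $F_n$ of $n$ uniform samples from $[0,1]$ can be coupled
with a Brownian bridge $W^\circ$ so that
$\sup_u|F_n(u)-u-n^{-1/2}W^\circ(u)|=O(n^{-1}\log n)$ with probability tending to
$1$. Write $W^\circ(u)=\ell^{-1/2}(Z(\ell u)-uZ(\ell))$, where $Z$ is a standard
Brownian motion on $\Rone$. Our assumption on $n$ gives
$\sqrt{\ell/n}\,\log n\to0$. Hence w.h.p., uniformly over intervals $G$ whose ends
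have coordinates $y\le y'$,
\begin{equation}
\label{eq:kmt}
  \ell^2\bigl(\nu(G)-\mu(G)\bigr)
  =\sigma\Bigl(Z(y')-Z(y)-(y'-y)\frac{Z(\ell)}{\ell}+o(1)\Bigr).
\end{equation}
For $\nu=\mu$ this holds with any $Z$. Moreover, w.h.p.\ $|Z(\ell)|\le\ell^{2/3}$
and $Z$ oscillates by $O(\sqrt{\log\ell})$ on every unit interval in
$[-1,\ell+2]$. Call the intersection of these events $\mathcal{A}$. On
$\mathcal{A}$, uniformly over intervals $G$,
\begin{equation}
\label{eq:close}
  |\ell\nu(G)-\ell\mu(G)|\ =\ o(1)\cdot(1+\ell\mu(G)).
\end{equation}

For $0\le y\le\ell-1$ define
\begin{align*}
  H(y):={}&\max_{0\le s\le1}\Bigl\{c(y)(2s-1)
     +2\sigma\bigl[Z(y+\tfrac{1+s}2)-Z(y+\tfrac s2)\bigr]\Bigr\}\\
   &-\sigma\bigl(Z(y+1)-Z(y)\bigr).
\end{align*}
The square bracket minus its value at $s=0$ is the difference of two independent
Brownian motions at time $s/2$, hence a standard Brownian motion in $s$. Therefore
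$\Ex H(y)=\Psi(\sigma,c(y))$. The variance of $H(y)$ is $O(\Lambda^2)$, and
$H(y),H(y+1),\dots$ are independent.

\begin{lemma}[One gap]
\label{lem:onegap}
Fix $0<\delta\le\frac1{10}$. For an integer $m$ let $\omega_m$ be the maximum of
$|Z(z)-Z(z')|$ over $z,z'\in[m-1,m+3]$ with $|z-z'|\le3\delta$. On $\mathcal{A}$,
for large $\ell$, the following holds. If $0\le y\le\ell-1$ and the ends of an open
interval $G\subseteq X$ have coordinates within $2\delta$ of $y$ and $y+1$, then
\[
  2\ell^2b(G)=H(y)+O\bigl(\Lambda(\delta+\omega_{\lfloor y\rfloor})\bigr).
\]
In particular $2\ell^2b(G)=O(\Lambda\sqrt{\log\ell})$.
\end{lemma}

\begin{proof}
Let $G=(a,a+2\lambda)$, so that $\lambda=(1+O(\delta))/(2\ell f(a))$. Its windows
are $I_s=(a+s\lambda,a+(1+s)\lambda)$ for $0\le s\le1$. By Taylor's formula
\begin{align*}
  2\ell^2\bigl(\mu(I_s)-\tfrac12\mu(G)\bigr)
  &=2\ell^2\lambda^2\bigl(f'(a)(s-\tfrac12)+o(1)\bigr)\\
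  &=c(y)(2s-1)+O(\Lambda\delta).
\end{align*}
Here we used that the errors vanish if $f$ is constant, and that $\Lambda$ is
bounded away from $0$ otherwise. The ends of $I_s$ have coordinates within
$2\delta+O(1/\ell)\le3\delta$ of $y+\frac s2$ and $y+\frac{1+s}2$. Now
apply~\eqref{eq:kmt} to $I_s$ and to $G$, and take the supremum over $s$. \qed
\end{proof}

\subsection{Averaging over the gaps}

Player $\mathcal{P}$ sees the sample and would like to select gaps of small
imbalance. However, if the gaps have nearly equal weights, then one facility
nearly determines the next many, and the law of large numbers applies. For a
strategy $P$ let $y_i$ be the coordinate of $p_i$, and let $L_i:=\ell\mu(G_i)$.

\begin{lemma}[Averaging]
\label{lem:average}
Fix $\eta>0$ and a sequence $\eps_\ell\to0$. W.h.p.\ the following hold for all
strategies $P$ simultaneously.
\begin{enumerate}
\item[(a)] If $\sum_{i=0}^k|L_i-1|\le\eps_\ell\,\ell$, then
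  $2\ell\sum_{i=1}^{k-1}b(G_i)\ge\Xi-\eta\Lambda$.
\item[(b)] If $0<L_0,L_k\le1$ and $|L_i-1|\le\eps_\ell$ for $1\le i<k$, then
  $2\ell\sum_{i=1}^{k-1}b(G_i)\le\Xi+\eta\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\delta$ with $1/\delta$ an integer, and let $M:=\delta^{-2}$. For
integers $0\le m\le\ell-M-1$ put
\[
  E_m:=\max_{y\in\delta\mathbb{Z}\cap[m,m+1)}
   \Bigl|\frac1M\sum_{j=0}^{M-1}\bigl(H(y+j)-\Ex H(y+j)\bigr)\Bigr|
   +\frac\Lambda M\sum_{j=0}^{M-1}\omega_{m+j}.
\]
The maximum is over $1/\delta$ variables of second moment $O(\Lambda^2\delta^2)$,
so its mean is $O(\Lambda\delta^{1/2})$. The modulus of continuity of Brownian
motion satisfies $\Ex\,\omega_m=O(\delta^{1/3})$. By Markov's inequality,
\begin{equation}
\label{eq:markov}
  \textstyle\sum_mE_m\ \le\ \delta^{1/6}\Lambda\ell
\end{equation}
with probability $1-O(\delta^{1/6})$. Assume \eqref{eq:markov} and $\mathcal{A}$,
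neither of which refers to $P$.

Call an index $i$ \emph{regular} if $1\le i\le k-M$, $0<y_i<\ell-M-1$ and
$\sum_{j=0}^{M-1}|L_{i+j}-1|\le\delta$. For such an $i$, round $y_i$ down to
$y\in\delta\mathbb{Z}$. Then $|y_{i+j}-(y+j)|\le2\delta$ for $0\le j\le M$, and
$G_i,\dots,G_{i+M-1}\subseteq X$. On intervals of length $M+1$ the function $c$
varies by $o(\Lambda)$. So Lemma~\ref{lem:onegap} gives, for large $\ell$,
\begin{equation}
\label{eq:block}
  \frac1M\sum_{j=0}^{M-1}2\ell^2b(G_{i+j})
  =\int_{y_i}^{y_{i+1}}\Psi(\sigma,c(z))\,dz
   +O\bigl(\Lambda\delta+E_{\lfloor y_i\rfloor}\bigr).
\end{equation}

Under either hypothesis $\sum_i|L_i-1|=o(\ell)$. Hence, for any set of indices, its
size and the sum of its $L_i$ differ by $o(\ell)$. It follows that only $o(\ell)$
indices violate the condition on $y_i$. At most $(M/\delta)\cdot o(\ell)$ indices
violate the last condition. So the irregular indices number $o(\ell)$, and their
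$L_i$ sum to $o(\ell)$.

Now sum~\eqref{eq:block} over the regular $i$. Each integer equals
$\lfloor y_i\rfloor$ for at most two of them, and
$\int_0^\ell\Psi(\sigma,c(z))\,dz=\ell\,\Xi$. The right-hand sides therefore sum to
$\ell\,\Xi+O(\delta^{1/6}\Lambda\ell)$. On the left, each term $2\ell^2b(G_j)\ge0$
gets a coefficient of at most $1$. This gives (a) if $\delta$ is small enough.

In case (b) all but $O(M)$ indices are regular, and all but $O(M)$ of the
coefficients equal $1$. The other inner gaps contribute
$O(M\Lambda\sqrt{\log\ell})=o(\Lambda\ell)$ by Lemma~\ref{lem:onegap}. This gives
(b). The failure probability is $O(\delta^{1/6})+o(1)$ for every small $\delta$, so
it tends to $0$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:smooth}]
By~\eqref{eq:scales} we can fix $\eta>0$ with $\eta\Lambda\le\eps\,\Xi/2$ for all
$\ell$. Both values of $k$ below are $(1+o(1))\ell$.

\emph{The upper bound.} Let $k=\ell+\lceil(1+\eps)\Xi\rceil$ and $t=1/(2k)$, and
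let $P$ be the quantile strategy for $\nu$. By~\eqref{eq:close},
$L_0,L_k=\frac12+o(1)$, and $L_i=1+o(1)$ uniformly over the inner gaps.
Lemma~\ref{lem:average}(b) gives
\[
  R_t(P)/t\ \le\ 2k\sum_ib(G_i)+O(k^2/n)\ \le\ (1+\eps/2)\,\Xi+o(\Lambda)\ \le\ k-\ell .
\]
So $P$ wins by Lemma~\ref{lem:win}.

\emph{The lower bound.} Let $k=\ell+\lceil(1-\eps)\Xi\rceil-1\ge\ell$, and suppose
that some $P$ of size $k$ wins. Almost surely the voters are distinct, so
$\nu(P)\le k/n$. Lemma~\ref{lem:win} gives a $t\le1/(2\ell)$ with
\begin{equation}
\label{eq:budget}
  2\ell\sum_ib(G_i)\ \le\ 2\ell R_t(P)\ \le\ k-\ell+\ell k/n\ \le\ (1-\eps)\,\Xi+o(\Lambda).
\end{equation}
Thus $R_t(P)=o(1)$, and \eqref{eq:kt} gives $2\ell t=1+o(1)$. By~\eqref{eq:R},
\[
  \sum_{i=0}^k|\ell w_i-1|\ \le\ 2\ell R_t(P)+k\,|2\ell t-1|+2\ =\ o(\ell),
\]
and by~\eqref{eq:close} also $\sum_i|L_i-1|=o(\ell)$. These bounds do not depend on
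$P$. So Lemma~\ref{lem:average}(a) applies, and it
contradicts~\eqref{eq:budget}. \qed
\end{proof}

For the normal distribution $\TV(\ln f)$ is infinite. The factor $\frac14$ then
applies to the variation between the quantiles $1/\ell$ and $1-1/\ell$, as we show
in Appendix~\ref{app:normal}.

\begin{proposition}
\label{prop:normal}
A normal distribution has $e_\ell=(\frac12+o(1))\ln\ell$.
\end{proposition}

\section{Arbitrary Atomless Electorates}
\label{sec:general}

From now on $\nu=\mu$ is any atomless electorate. Let
$g(u):=\min\{x:F(x)=u\}$ for $0<u<1$; this function is strictly increasing. A
\emph{cell} is an interval $I=[u,v]\subset(0,1)$ with $u<v$. It corresponds to the
interval $J(I):=[g(u),g(v)]$ of the line, which has weight $|I|$. Define
\[
  \phi_I(x):=\frac{F\bigl(g(u)+x\,|J(I)|\bigr)-u}{|I|}-x\quad(0\le x\le1),
  \qquad \beta(I):=\max|\phi_I|\le1 .
\]
So $\beta(I)$ is the Kolmogorov distance between $\mu$ conditioned on $J(I)$ and
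the uniform distribution on $J(I)$. The \emph{roughness} of $\mu$ at scale
$T\in(0,1)$ is
\[
  B(T):=\sup\sum_I\beta(I)\ \le\ 1/T,
\]
where the supremum is over families of cells of length $T$ with disjoint interiors.

\begin{theorem}
\label{thm:growth}
Let $\mu$ be atomless and $0\le\alpha<1$. As $\ell\to\infty$ and $T\to0$,
\begin{enumerate}
\item[(a)] $e_\ell(\mu)=o(\ell)$ iff $B(T)=o(1/T)$;
\item[(b)] $e_\ell(\mu)=O(\ell^\alpha)$ iff $B(T)=O(T^{-\alpha})$.
\end{enumerate}
\end{theorem}

The quantities $\beta(I)$ are modelled on the $\beta$-numbers of
Jones~\cite{jones}. The form of the theorem, and the use of second differences in
its proof, follow the direct and inverse theorems of approximation
theory~\cite{dl}.

\subsection{An upper bound}

\begin{lemma}[Quantile placement]
\label{lem:upper}
If $k-\ell\ge4B(1/k)$ and $k\ge2$, then $k^\ast(\ell;\mu)\le k$.
\end{lemma}

\begin{proof}
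Each inner gap $G$ of the quantile strategy is the interior of $J(I)$ for a cell
$I$ of length $1/k$. Its windows have weights
$\frac1k\bigl(\frac12+\phi_I(x+\frac12)-\phi_I(x)\bigr)$, so $b(G)\le2\beta(I)/k$.
Hence $R_t(P)\le4tB(1/k)$ for $t=1/(2k)$, and Lemma~\ref{lem:win} applies. \qed
\end{proof}

\subsection{A lower bound}

There is no converse to Lemma~\ref{lem:upper} for a single $\ell$; see
Corollary~\ref{cor:examples}(b). We therefore work with
$\bar e(x):=\max\{e_\ell(\mu):1\le\ell\le x\}$. First we show that a small excess
for all $\ell$ provides a good strategy for every prescribed spacing.

\begin{lemma}[Every spacing]
\label{lem:spacing}
For every $t>0$ there is a strategy $P$ with $R_t(P)\le(3e_\ell+1)\,t$, where
$\ell=\lceil1/(2t)\rceil$.
\end{lemma}

\begin{proof}
Take a winning $P$ of size $k=\ell+e_\ell$. By Lemma~\ref{lem:win} there is a
$t'\le1/(2\ell)\le t$ with $R_{t'}(P)\le e_\ell t$. Then
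$|kt'-\frac12|\le e_\ell t$ by~\eqref{eq:kt}, and
$|kt-\frac12|\le(e_\ell+1)t$ by the choice of $\ell$. Finally,
$R_t(P)\le R_{t'}(P)+k|t-t'|$. \qed
\end{proof}

Fix $T\in(0,1)$ and $\delta=2^{-d}$ with an integer $d\ge4$. In the next two lemmas
all implied constants are absolute.

\begin{definition}
A \emph{trap} of \emph{strength} $\gamma\in(0,1]$ is a pair $(u,v)$ with
$4\delta T\le v-u\le2T$, whose \emph{span} $[u-\delta T,v+\delta T]$ lies in
$(0,1)$, and such that
\[
  b\bigl((a,a')\bigr)\ge\gamma T\quad\text{whenever}\quad
  |F(a)-u|\le\delta T\ \text{ and }\ |F(a')-v|\le\delta T .
\]
\end{definition}

A rough cell yields a trap unless its subcells are much rougher. For a cell $I$ let
$\beta_j(I)$ be the largest value of $\beta$ on the $2^j$ equal parts of $I$, and
let $\Sigma(I):=\sum_{j=0}^d\beta_j(I)$. Write $3I$ for the concentric interval of
three times the length.

\begin{lemma}[Finding traps]
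\label{lem:find}
There is an absolute constant $C_0$ with the following property. If $I$ is a cell
of length $T$ with $3I\subset(0,1)$, then
$\beta(I)\le C_0\,\delta\min\{1,\Sigma(I)\}$, or there is a trap of strength
$\beta(I)/4$ whose span lies in $3I$.
\end{lemma}

\begin{proof}
Write $\phi,\beta,\Sigma$ for $\phi_I,\beta(I),\Sigma(I)$, and assume $\beta>0$.
Rescale the line so that $J(I)=[0,1]$. Then $F(x)=\min I+T(x+\phi(x))$ on $[0,1]$.
For $0\le a<a'\le1$, the two halves of $(a,a')$ are windows, so
\[
  b\bigl((a,a')\bigr)\ge T\,|D(a,a')|,\qquad
  D(a,a'):=\phi\Bigl(\frac{a+a'}2\Bigr)-\frac{\phi(a)+\phi(a')}2 .
\]
Take a point where $|\phi|=\beta$, and let $(a_0,a_0')$ be the largest interval in
$[0,1]$ centred there. One of its ends is $0$ or $1$, where $\phi$ vanishes. Hence
$|D(a_0,a_0')|\ge\beta/2$.

\emph{Case 1: $\Sigma\ge\frac18$.} We may assume $\beta\ge12\delta$. Put
$u:=F(a_0)-2\delta T$ and $v:=F(a_0')+2\delta T$. Every interval $(a,a')$ as in the
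definition of a trap contains $(a_0,a_0')$ and is heavier by at most $6\delta T$.
Since $h$ is monotone, its imbalance is at least
$(\beta/2-3\delta)T\ge\beta T/4$.

\emph{Case 2: $\Sigma<\frac18$.} For a cell $K\subseteq I$ let
$s(K):=T|J(K)|/|K|$, so that $s(I)=1$. Passing from $K$ to one of its halves
multiplies $s$ by a factor in $[1-2\beta(K),1+2\beta(K)]$. Hence each of the $2^d$
equal parts $K$ of $I$ satisfies
\[
  1-2\Sigma\ \le\ s(K)\ \le\ \exp(2\Sigma)\ \le\ 1+3\Sigma .
\]
The corresponding intervals $J(K)$ tile $[0,1]$. Each has weight $\delta T$ and
length between $\frac34\delta$ and $\frac32\delta$. At relative position $z$ in
$J(K)$, the function $\phi$ equals a constant plus
$\delta\bigl((1-s(K))z+\phi_K(z)\bigr)$, so it oscillates by at most
$5\delta\Sigma$ on $J(K)$. We conclude two things about points of $[0,1]$:
\begin{itemize}
\item if their $F$-values differ by $O(\delta T)$, they are at distance $O(\delta)$;
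\item if they are at distance $O(\delta)$, their $\phi$-values differ by
  $O(\delta\Sigma)$.
\end{itemize}
If $F(a_0')-F(a_0)<8\delta T$, it follows that $\beta=O(\delta\Sigma)$. Otherwise
put $u:=F(a_0)+2\delta T$ and $v:=F(a_0')-2\delta T$. All $a,a'$ as in the
definition of a trap then lie in $(a_0,a_0')$, within $O(\delta)$ of $a_0$ and
$a_0'$ respectively. So $|D(a,a')|\ge\beta/2-O(\delta\Sigma)$, which is at least
$\beta/4$ unless $\beta=O(\delta\Sigma)$.

In both cases $4\delta T\le v-u\le2T$ and the span lies in $3I$. \qed
\end{proof}

Player $\mathcal{P}$ can avoid a single trap by shifting its facilities. We show
that for a random spacing no shift avoids a large group of traps, while changing
the shift inside a group has a cost of its own. We use the following inequality of
Montgomery and Vaughan~\cite{mv}. If the reals $\lambda_r$ are pairwise at least
$\Delta$ apart and $\xi$ is uniform on an interval of length $\tau$, then
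\begin{equation}
\label{eq:mv}
  \Ex\,\Bigl|\sum_r\gamma_r\exp(2\pi\mathrm{i}\lambda_r\xi)\Bigr|^2
  \ \le\ \Bigl(1+\frac1{\tau\Delta}\Bigr)\sum_r|\gamma_r|^2 .
\end{equation}

\begin{lemma}[Traps cannot all be avoided]
\label{lem:avoid}
Let $(u_r,v_r)$ be traps of strengths $\gamma_r$ whose spans are pairwise at
distance at least $T$. Then $\sum_r\gamma_r=O(\delta^{-5}(1+E))$, where
$E:=\bar e(1/(\delta T))$.
\end{lemma}

\begin{proof}
Cut $[4\delta T,2T]$ into $O(1/\delta)$ intervals of length $\delta T/8$. It
suffices to prove the bound $O(\delta^{-4}(1+E))$ when all $v_r-u_r$ lie in one of
them, say $S$. Let $N:=C_1\delta^{-3}$ for a large absolute constant $C_1$. From
left to right, collect consecutive traps into \emph{groups} of total strength
between $N$ and $N+1$, leaving over a strength of less than $N$. It remains to show
that there are $O((1+E)/\delta)$ groups.

\emph{Choosing the spacing.} Let $\xi$ be uniform on $\{1/s:s\in S\}$, an interval
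of length at least $\delta/(32T)$. Let
$\chi(z):=\max\{0,1-8\dist(z,\mathbb{Z})/\delta\}$. The Fourier coefficients
$\hat\chi(m)$ of this periodic tent are non-negative and sum to $\chi(0)=1$, and
$\hat\chi(0)=\delta/8$. So, summing over the traps of one group, we have for every
real $\theta$
\[
  \sum_r\gamma_r\,\chi(\xi u_r-\theta)\ \ge\ \frac{\delta N}8
  -\sum_{m\ne0}\hat\chi(m)\Bigl|\sum_r\gamma_r\exp(2\pi\mathrm{i}\,m u_r\xi)\Bigr| .
\]
The subtracted sum does not depend on $\theta$. By~\eqref{eq:mv} with $\Delta=T$,
and since $\gamma_r\le1$, its mean is $O(\sqrt{N/\delta})$. With probability at
least $\frac12$ the right-hand side is therefore at least
$\delta^{-2}\bigl(C_1/8-O(\sqrt{C_1})\bigr)\ge1$. In that case we call the group
\emph{armed}. Fix a $\xi$ for which at least half of the groups are armed.

Put $t:=1/(2\xi)\le T$. Since $\lceil\xi\rceil\le1/(\delta T)$,
Lemma~\ref{lem:spacing} gives a strategy $P$, of size $k$ say, with
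$R_t(P)\le(3E+1)t$. Let $Y:[\frac12,k+\frac12]\to[0,1]$ interpolate linearly the
values $Y(\frac12)=0$, $Y(i)=F(p_i)$ and $Y(k+\frac12)=1$. It is continuous and
non-decreasing. Call $\xi Y(z)-z$ the \emph{phase} at $z$. By~\eqref{eq:R},
\begin{equation}
\label{eq:two}
  \TV\bigl(\xi Y(z)-z\bigr)\le3E+1,\qquad \sum_ib(G_i)\le(3E+1)\,t .
\end{equation}

\emph{Charging the armed groups.} For an armed group let $[y^-,y^+]$ be the convex
hull of its spans, and let $[z^-,z^+]$ be the preimage of this hull under $Y$.
Different groups have disjoint preimages. So the phase has variation at least
$\delta/8$ on at most $8(3E+1)/\delta$ of them.

Consider any other armed group. Put $\kappa:=\xi\delta T/4\ge\delta/8$. There is a
$\theta$ with $|\xi Y(z)-z-\theta|\le\kappa$ on $[z^-,z^+]$. Let $r$ be a trap of
the group with $\chi(\xi u_r-\theta)>0$. Then some integer $i$ satisfies
\[
  |\xi u_r-\theta-i|\le\kappa,\qquad |\xi v_r-\theta-(i+1)|\le2\kappa ,
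\]
the second inequality because $v_r-u_r$ and $1/\xi$ both lie in $S$. The hull
extends at least $\delta T=4\kappa/\xi$ beyond $u_r$ and $v_r$. Therefore
\[
  z^-\le\xi y^--\theta+\kappa\le i,\qquad z^+\ge\xi y^+-\theta-\kappa\ge i+1 .
\]
So $G_i$ is an inner gap, and both $|F(p_i)-u_r|$ and $|F(p_{i+1})-v_r|$ are at
most $3\kappa/\xi<\delta T$. Hence $b(G_i)\ge\gamma_rT\ge\gamma_rt$.

Different traps yield different gaps, because their spans are disjoint. As the
group is armed and $\chi\le1$, its gaps contribute at least $t$ to $\sum_ib(G_i)$.
By~\eqref{eq:two} there are at most $3E+1$ such groups. \qed
\end{proof}

\begin{proposition}
\label{prop:recursion}
There is an absolute constant $C$ such that for all atomless $\mu$, all
$T\in(0,1)$ and all $\delta=2^{-d}\le\frac1{16}$,
\[
  B(T)\ \le\ C\delta^{-5}\Bigl(1+\bar e\Bigl(\frac1{\delta T}\Bigr)\Bigr)
   +C\delta\,\min\Bigl\{\frac1T,\ \sum_{j=0}^dB(2^{-j}T)\Bigr\}.
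\]
\end{proposition}

\begin{proof}
Take a family of cells as in the definition of $B(T)$, and discard the $O(1)$ cells
with $3I\not\subset(0,1)$. There are at most $1/T$ cells, and
$\sum_I\beta_j(I)\le B(2^{-j}T)$. So the cells satisfying the first alternative of
Lemma~\ref{lem:find} contribute at most the second term. Number the other cells
from left to right and split them into four classes according to their number
modulo $4$. Within a class the intervals $3I$ are at least $T$ apart, and
Lemma~\ref{lem:avoid} applies to their traps. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:growth}]
If $B(T)=o(1/T)$, then for any fixed $\eps>0$ and large $\ell$,
Lemma~\ref{lem:upper} applies with $k=\lceil(1+\eps)\ell\rceil$. If
$B(T)\le AT^{-\alpha}$, then for large $\ell$ it applies with
$k=\ell+\lceil4A(2\ell)^\alpha\rceil\le2\ell$.

If $e_\ell=o(\ell)$, then $\bar e(x)=o(x)$. Proposition~\ref{prop:recursion} gives
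$\limsup_{T\to0}TB(T)\le C\delta$ for every $\delta$, which proves (a).

Now let $e_\ell=O(\ell^\alpha)$. We apply the proposition twice. The first entry of
the minimum gives $B(T)=O(\delta^{-6}T^{-\alpha}+\delta/T)$. Taking $\delta$ of
order $T^{(1-\alpha)/7}$ yields $B(T)=O(T^{-\alpha'})$, where
$\alpha':=(6+\alpha)/7\in(\alpha,1)$. Since $\alpha'<1$, we can next fix $d$ so
large that $C\,2^{-d}\sum_{j=0}^d2^{j\alpha'}\le\frac12$. For $\eps>0$ the number
\[
  A_\eps:=\sup_{0<T<1}\frac{B(T)}{T^{-\alpha}+\eps T^{-\alpha'}}
\]
is finite. The second entry of the minimum gives $A_\eps\le A+\frac12A_\eps$, with
$A$ independent of $\eps$. Hence $A_\eps\le2A$, and letting $\eps\to0$ gives
$B(T)\le2AT^{-\alpha}$. \qed
\end{proof}

\begin{corollary}
\label{cor:examples}
\begin{enumerate}
\item[(a)] If $\mu$ has a density, then $k^\ast(\ell;\mu)=(1+o(1))\,\ell$.
\item[(b)] The middle-thirds Cantor distribution has $\limsup e_\ell/\ell>0$,
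  although $e_\ell=0$ whenever $\ell$ is a power of $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) For almost every $u$, the function $F$ has a finite positive derivative at
$g(u)$. For such $u$ we have $\beta(I)\to0$ as the cell $I\ni u$ shrinks. Along any
sequence of families with $T\to0$, bounded convergence gives
$T\sum_I\beta(I)=\int_0^1\sum_I\beta(I)\mathbf{1}_I\to0$. Apply
Theorem~\ref{thm:growth}(a).

(b) Let $I=[i2^{-j},(i+1)2^{-j}]$ with $1\le i\le2^j-2$. Then $J(I)$ consists of an
empty interval of length at least $3^{-j}$, followed by an interval of length
$3^{-j}$. So $\beta(I)\ge\frac12$ and $B(2^{-j})\ge2^{j-1}-1$, and
Theorem~\ref{thm:growth}(a) gives the first claim.

For $\ell=2^j$, put a facility at the centre of each of the $2^j$ intervals of the
$j$th stage of the construction. The unbounded gaps have weight $1/(2\ell)$. An
inner gap contains two pieces of weight $1/(2\ell)$, separated by an empty interval
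of some length $x\ge3^{-j}$. The gap has length $x+3^{-j}\le2x$, so no window meets
both pieces. Thus all marginals equal $1/(2\ell)$. \qed
\end{proof}

\section{Electorates of Bounded Excess}
\label{sec:bounded}

We can now say which atomless electorates behave as Maharaj's conjecture predicts,
up to an additive constant.

\begin{theorem}
\label{thm:bv}
For an atomless electorate $\mu$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\sup_\ell e_\ell(\mu)<\infty$.
\item[(ii)] There are finitely many disjoint bounded open intervals of total weight
  $1$, on each of which $\mu$ has a positive density $f$ with $\TV(\ln f)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:growth}(b), condition (i) says that $B$ is bounded.

Assume (ii), with $r$ intervals. In a family of cells with disjoint interiors, all
but at most $2r$ cells $I$ have the interior of $J(I)$ inside one of these
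intervals. Let $\rho$ be the oscillation of $\ln f$ on that interior. The density
there is at least $\exp(-\rho)$ times its average, so
$\beta(I)\le1-\exp(-\rho)\le\rho$. Hence $B(T)$ is at most $2r$ plus the sum of the
$r$ variations.

Conversely, let $B(T)\le A$ for all $T$. For $m\ge4$ and $1\le i\le m-2$ let
$K_i:=[\frac im,\frac{i+1}m]$, and let $\psi_m$ equal $\ln(m|J(K_i)|)$ on
$[\frac im,\frac{i+1}m)$. Put $\beta_i:=\beta(K_{i-1}\cup K_i)$. These double cells
form two families with disjoint interiors, so $\sum_i\beta_i\le2A$. Call the point
$i/m$ \emph{exceptional} if $\beta_i>\frac14$. There are at most $8A$ such points.
At any other point $i/m$, the jump of $\psi_m$ has size at most
\[
  \ln\frac{1/2+\beta_i}{1/2-\beta_i}\ \le\ 5\beta_i .
\]

Pass to a subsequence along which the exceptional points converge to a finite set
$S\subset[0,1]$, and let $U$ be a component of $(0,1)\setminus S$. Let $u<v$ be
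continuity points of $g$ in $U$. For large $m$ the variation of $\psi_m$ on $[u,v]$
is at most $10A$, and
\[
  \int_u^v\exp(\psi_m)\ \longrightarrow\ g(v)-g(u)\in(0,\infty).
\]
So these $\psi_m$ are uniformly bounded on $[u,v]$. By Helly's selection theorem
and a diagonal argument, a subsequence converges pointwise on $U$ to a function
$\psi$ with $\TV(\psi)\le10A$. In particular $\psi$ is bounded on $U$.

Now $g(v)-g(u)=\int_u^v\exp(\psi)$ holds at continuity points of $g$, and hence, by
monotonicity, throughout $U$. So $g$ is a bi-Lipschitz map from $U$ onto a bounded
open interval, where $\mu$ has the density $f=\exp(-\psi\circ F)$. The finitely
many intervals $g(U)$ are disjoint and have total weight $1$. \qed
\end{proof}

\section{Concluding Remarks}
\label{sec:concl}

A first player with few spare facilities must keep its marginals nearly equal. It
can equalise the weights of its gaps, but the split inside each gap is decided by
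the voters, and the excess counts the resulting imbalances. In particular, for an
atomless electorate, a singular part, an unbounded support, or a density that tends
to zero at an end of its support each force an unbounded excess.

We leave three questions. (1) What is the excess of $n$ uniform random voters when
$n/\ell$ stays bounded? Theorem~\ref{thm:smooth} does not cover this range, in
which the voters lying on facilities are no longer negligible. (2) Does condition
(ii) of Theorem~\ref{thm:bv} already follow if $e_\ell$ is bounded on a set of
$\ell$ of positive density? The Cantor distribution shows that an infinite set is
not enough. (3) What replaces $\frac14\TV(\ln f)$ when $f$ has jumps, at which
$\mathcal{P}$ may try to place facilities?

\appendix
\section{Proof of Proposition~\ref{prop:normal}}
\label{app:normal}

Let $f$ be the standard normal density. For a bounded open interval $G$, let
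$v(G):=\int_G|x|\,dx$ be the variation of $\ln f$ on $G$. Let $X_u$ be the interval
between the quantiles $u$ and $1-u$. Then $v(X_u)=(2+o(1))\ln(1/u)$ as $u\to0$. The
tail bound $|x|\min\{F(x),1-F(x)\}\le f(x)$ gives
\begin{equation}
\label{eq:mills}
  v(G)\le\mu(G)/u\qquad\text{for }G\subseteq X_u .
\end{equation}

Suppose that $0\notin G$ and $v(G)\le2$. By symmetry let $G=(a-\lambda,a+\lambda)$
with $a\ge\lambda$, so that $v(G)=2a\lambda$. The heaviest window is the left half.
Hence
\begin{equation}
\label{eq:normal}
\begin{split}
  b(G)&=\frac12\int_{a-\lambda}^a f(x)
     \bigl(1-\exp(-\lambda(x+\tfrac\lambda2))\bigr)\,dx\\
  &=\tfrac18\,\mu(G)\,v(G)\,\bigl(1+O(v(G))\bigr).
\end{split}
\end{equation}

\emph{The upper bound.} In the quantile strategy of size $k$, the $i$th inner gap
from the nearer end has $v\le2/(2i-1)$ by~\eqref{eq:mills}. At most one gap
contains $0$, and its imbalance is at most $1/(2k)$. So \eqref{eq:normal} gives
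\[
  2k\sum_ib(G_i)=\tfrac14v(X_{1/(2k)})+O(1)=(\tfrac12+o(1))\ln k .
\]
By Lemma~\ref{lem:win}, $e_\ell\le(\frac12+o(1))\ln\ell$.

\emph{The lower bound.} Let $\ell$ be large, so that $e_\ell\le\ln\ell$. Take a
winning strategy of size $\ell+e_\ell$, and $t\le1/(2\ell)$ with
$R_t(P)\le e_\ell t$. Here $t>0$, because $R_0(P)=\frac12$. By~\eqref{eq:R}, every
gap has weight at most $(1+\ln\ell)/\ell$, and $\sum|w_i/(2t)-1|\le e_\ell$ over
the inner gaps.

Put $u:=(\ln^2\ell)/\ell$. The gaps contained in $X_u$ cover $X_{2u}$ up to finitely
many points, and each has $v(G_i)=O(1/\ln\ell)$ by~\eqref{eq:mills}. Summing over
those that do not contain $0$, we get
\begin{align*}
  e_\ell\ \ge\ \sum\frac{b(G_i)}t
  &\ =\ \frac{1+o(1)}4\sum\frac{w_i}{2t}\,v(G_i)\\
  &\ \ge\ \frac{1+o(1)}4\bigl(v(X_{2u})-O(1)\bigr)\ =\ (\tfrac12+o(1))\ln\ell .
\end{align*}
This completes the proof. \qed

\end{document}
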